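# Towards Query-Optimal Zeroth-Order LLM Fine-tuning through Gap-Free Subspace Refreshes

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) methods fine-tune large language models with forward passes alone, but their cost grows with the number of perturbed parameters. P-GAP (Mi et al., 2025) perturbs each $m\times n$ layer, $m\ge n$, inside an estimated rank-$r$ subspace of the gradient. However, its convergence theorem pays for the full dimension and an inverse singular value at every subspace refresh, and it cannot hold without a low-rank hypothesis. We give a refresh that needs no assumption on the spectrum. For every smooth nonconvex objective with $\ell$ layers and mini-batch variance $\sigma^2$, the resulting method brings the energy of the top $r$ singular values of the gradient below $\varepsilon^2$ with
$$O\!\Big(\ell r m\,\frac{L\Delta}{\varepsilon^2}\Big(\frac{\sigma^2}{\varepsilon^2}+\sqrt{\log(en/r)}\Big)\Big)$$
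function evaluations. In high dimension the square root can be replaced by $1$, and we prove a matching lower bound. If the top $r$ singular values hold any fixed fraction of the gradient energy, the log-free count suffices to make the whole gradient small.

## 1 Introduction

ZO optimization replaces backpropagation by differences of loss values, which lets large language models (LLMs) be fine-tuned with the memory needed for inference (Malladi et al., 2023). The price is a factor of the parameter dimension $d$ in the number of evaluations (Ghadimi & Lan, 2013; Nesterov & Spokoiny, 2017).

To reduce this price, P-GAP (Mi et al., 2025) periodically estimates $r$ left and right singular directions of each layer's gradient. Between these refreshes it perturbs only $q=\ell r^2$ coefficients. Its Theorem 1 states an $O(1/T)$ rate for the squared gradient norm, provided that each refresh uses
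$$w\ge 48(d+2)\sigma^2/\sigma_{\min}^2$$
probes, where $\sigma_{\min}$ is the $r$-th singular value of the gradient. Once the gradient norm is at most $\varepsilon$, this is at least $48rd\sigma^2/\varepsilon^2$. The dimension has therefore moved from the updates into the refreshes. The theorem also needs an unstated low-rank hypothesis (Appendix A.4).

Allen et al. (2026) obtain $O(r(m+n))$ queries per step by matrix sensing. They assume noiseless directional derivatives, and that only an $O(r/n)$ fraction of the gradient energy lies beyond rank $r$. This leaves a first question.

**Q1: *Can a useful rank-$r$ subspace be found with about $r(m+n)$ probes per layer, under mini-batch noise and for an arbitrary spectrum?***

Power iteration handles arbitrary spectra, but it takes logarithmically many rounds, and the noise has to be averaged out in each. This raises a second question.

**Q2: *What is the optimal total number of evaluations, and must the noise term carry a logarithm?***

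We answer Q1 affirmatively, determine the optimal count in high dimension, and remove the logarithm from the noise term in every dimension. Our contributions are as follows.

- We design a refresh that captures a constant fraction of the top-$r$ gradient energy, up to a noise term. It needs no spectral gap and only a second moment of the noise (Theorem 1).
- We prove convergence with all probes counted and with the drift of the gradient between refreshes taken into account (Theorems 2 and 3). The count improves on ZO-SGD by a factor $n/r$, up to at most $\sqrt{\log(en/r)}$.
- We prove a lower bound for all randomized two-point methods that matches in high dimension (Theorem 4).

## 2 Preliminaries

**Notations.** The letters $c,C$ denote positive absolute constants that may change between lines. The constants $C_0,C_1,C_2$ are absolute and fixed. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. A *contraction* is a matrix with operator norm at most $1$. The top-$r$ norm is
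$$\|A\|_{(r)}^2=\sum_{i\le r}\sigma_i(A)^2=\max\{\|U^\top A\|^2:\ U\text{ a contraction with }r\text{ columns}\}.$$

The parameter is $x=(W_1,\dots,W_\ell)$ with $W_i\in\mathbb R^{m\times n}$ and $m\ge n\ge r$. Other layers can be transposed or padded to this shape. For such a tuple, $\|\cdot\|_{(r)}^2$ is the sum over layers. Put
$$d=\ell mn,\qquad D=\ell rm,\qquad q=\ell r^2.$$

**Zeroth-order Oracle.** The objective $f(x)=\mathbb EF(x;\xi)$ has an $L$-Lipschitz gradient, and $f(x_0)-\inf f\le\Delta$. The sample losses are continuously differentiable, and
$$\mathbb E\nabla F(x;\xi)=\nabla f(x),\qquad \mathbb E\|\nabla F(x;\xi)-\nabla f(x)\|^2\le\sigma^2,$$
$$\mathbb E\|\nabla F(x;\xi)-\nabla F(y;\xi)\|^2\le\bar L^2\|x-y\|^2.$$
The finite constant $\bar L$ affects only the perturbation radius. One oracle call draws a fresh $\xi$ and evaluates $F(\cdot;\xi)$ at two points. For a target accuracy $\varepsilon$, write
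$$H=L\Delta/\varepsilon^2\ge1,\qquad B=1+\sigma^2/\varepsilon^2.$$

**Stationarity.** We measure progress by $\|\nabla f\|_{(r)}$, the largest slope along a unit direction of rank at most $r$ in each layer. Let $\rho\in[1,n/r]$ be any number such that
$$\|\nabla f(x)\|^2\le\rho\,\|\nabla f(x)\|_{(r)}^2\quad\text{for all }x.\tag{1}$$
The value $\rho=n/r$ is always valid, so (1) imposes no restriction. Nearly low-rank gradients correspond to bounded $\rho$, and then the two norms are equivalent.

## 3 Methodology

We keep the lazy updates analyzed by Mi et al., which use Gaussian perturbations inside the current subspace, and we replace their refresh. Throughout, $b\ge1$ is an integer batch parameter and $\kappa\ge1$ is an integer that sets the size of a sketch.

### 3.1 Probes and Frames

For a direction $Z\ne0$, let $E=Z/\|Z\|$. A *probe* at $x$ makes one oracle call and returns
$$\varphi_x(Z)=\|Z\|\Big(\frac{F(x+\mu E;\xi)-F(x-\mu E;\xi)}{2\mu}+\tau\zeta\Big),\qquad \tau=\frac{\varepsilon}{\sqrt d}.\tag{2}$$
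Here $\mu$ is the perturbation radius and $\zeta\sim\mathcal N(0,1)$ is fresh. We set $\varphi_x(0)=0$. The small added noise masks the finite-difference error.

We describe the subroutines using an idealization of (2). A *linear probe* of a matrix $A$ with noise level $s^2$ returns $\varphi(Z)=\langle A+\Xi,Z\rangle$. The matrices $\Xi$ are fresh i.i.d. copies with $\mathbb E\Xi=0$ and $\mathbb E\|\Xi\|^2=s^2$. Probing $A$ along $M_1ZM_2^\top$ is a linear probe of $M_1^\top AM_2$ along $Z$, with noise $M_1^\top\Xi M_2$.

**Frame$(A)$**, for $A\in\mathbb R^{m'\times n'}$ with $m'\ge r$:

1. Draw $w_0=\lceil C_0r(m'+n')(\lceil n'/r\rceil+b)\rceil$ standard Gaussian matrices $Z_j$.
2. Form $\widehat A=w_0^{-1}\sum_j\varphi(Z_j)Z_j$.
3. Return $r$ orthonormal leading left singular vectors of $\widehat A$.

This is the estimator used by P-GAP. It is expensive for a whole layer, so we apply it only to matrices with few columns.

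### 3.2 Noisy Power Chains

Let $A$ be a symmetric $p\times p$ matrix with symmetric noise, where $p\ge r$. Put
$$h=\lceil\log(ep/r)\rceil,\qquad N=\lceil p(1+b/h)\rceil.$$

**Chain$(A)$:** Draw $v_0\sim\mathcal N(0,I/p)$. For $t=1,\dots,h$, draw fresh $z_j\sim\mathcal N(0,I_p)$ and set
$$v_t=\frac1N\sum_{j=1}^N\varphi(z_jv_{t-1}^\top)\,z_j.$$
Return $\operatorname{span}(v_0,\dots,v_h)$.

Each round receives only a $1/h$ share of the batch, so a single iterate may be dominated by noise. We therefore keep all the iterates. Unless their span already contains a good direction, they form a system of bounded operator norm after rescaling. The noise cannot then be large on all of them at once. Removing the whole span after each chain extends this accounting to $r$ chains.

**Krylov$(A)$:**

1. Set $\Pi_1=I$.
2. For $i=1,\dots,r$, run Chain$(\Pi_iA\Pi_i)$. Let $P_i$ be the orthogonal projector onto the image under $\Pi_i$ of the returned span, and set $\Pi_{i+1}=\Pi_i-P_i$.
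3. Let $Q$ be an orthonormal basis of the range of $\sum_iP_i$. Return $Y=\text{Frame}(AQ)$.

### 3.3 Refreshing in a Sketched Gradient Space

To reduce the cost of the $h$ rounds, we run them on a small sketch of the gradient.

**Refresh$(x)$:** For each layer, with gradient $G\in\mathbb R^{m\times n}$, do the following.

1. Draw $S\in\mathbb R^{m\times\kappa r}$ and $R\in\mathbb R^{n\times\kappa r}$ with i.i.d. $\mathcal N(0,1/(\kappa r))$ entries. Put
$$G'=S^\top GR,\qquad A=\begin{pmatrix}0&G'\\G'^\top&0\end{pmatrix}.$$
A probe of $A$ along a block matrix $(Z_{ij})$ is a probe of $G'$ along $Z_{12}+Z_{21}^\top$.
2. Compute $Y=\text{Krylov}(A)$, and split it into its upper half $Y_1$ and lower half $Y_2$.
3. Toss a fair coin. On heads, set $U=\text{Frame}(GRY_2)$ and then $V=\text{Frame}(G^\top U)$. On tails, set $V=\text{Frame}(G^\top SY_1)$ and then $U=\text{Frame}(GV)$.

Return the orthogonal projector $P$ onto the $q$-dimensional space $\{(U_iZ_iV_i^\top)_{i\le\ell}:Z_i\in\mathbb R^{r\times r}\}$.

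**Algorithm 1.** Set
$$b=\lceil C_1B\rceil,\qquad K=\lceil C_1H\rceil,\qquad k=4(q+2)b,\qquad \eta=\frac1{Lk}.$$
Run $K$ windows. Each window computes $P=\text{Refresh}(x)$ at the current point and then takes $k$ steps
$$x_{t+1}=x_t-\eta\,\varphi_{x_t}(z_t)\,z_t,\qquad z_t\sim\mathcal N(0,P).\tag{3}$$
The radius is $\mu=c\varepsilon/(\bar Lwd)$, where $w$ is the probe bound in Theorem 1.

## 4 Results

### 4.1 Cost of a Refresh

**Theorem 1 (Gap-free refresh).** *Refresh uses at most*
$$w=C\big[Db+q\kappa\,(b+\log(e\kappa))\big]$$
*probes. If $\mu\le c\varepsilon/(\bar Lw\sqrt d)$, then at every $x$,*
$$\|\nabla f(x)\|_{(r)}^2\le C_2\Big(\mathbb E\|P\nabla f(x)\|^2+\frac{\|\nabla f(x)\|^2}{\kappa}+\frac{\sigma^2+\varepsilon^2}{b}\Big).$$

For $\kappa=\lceil2C_2n/r\rceil$, the middle term is absorbed by the left side. Then $w=O(Db+\ell rn\log(en/r))$ for every spectrum, and the logarithm does not multiply the batch size.

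### 4.2 Convergence and Query Complexity

**Theorem 2 (Full algorithm).** *Let $\bar\kappa=\min\{H,\rho\}$, and run Algorithm 1 with $\kappa=\lceil C_1\bar\kappa\rceil$. It makes $T=Kk=O(qHB)$ updates, and*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|_{(r)}^2\le\varepsilon^2.$$
*The total number of evaluations, including refreshes, is*
$$O\big(DHB+qH\bar\kappa\log(e\bar\kappa)\big).$$

Applying Theorem 2 with accuracy $\varepsilon/\sqrt\rho$ and using (1) gives a bound in the criterion of Mi et al.

**Corollary 1 (Full gradient).** *The bound $\frac1T\sum_t\mathbb E\|\nabla f(x_t)\|^2\le\varepsilon^2$ is attained with*
$$O\big(\rho H\,[D(1+\rho\sigma^2/\varepsilon^2)+q\rho\log(e\rho)]\big)$$
*evaluations. For bounded $\rho$, this is $O(DHB)$.*

A small sketch fails only when the full gradient is large. Occasional full-space steps make progress in that case, and this improves the worst-case logarithm to its square root.

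**Theorem 3 (Every dimension).** *There is an algorithm that returns $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|_{(r)}^2\le\varepsilon^2$ using*
$$O\big(DHB+\ell rH\sqrt{mn\log(en/r)}\big)$$
*evaluations.*

### 4.3 Optimality

**Theorem 4 (Lower bound).** *Suppose $H\ge C$, $n\ge rH$ and $D\ge C\log(HB)$. For every randomized algorithm making at most $cDHB$ oracle calls, there is an instance as in Section 2 on which its output satisfies $\|\nabla f(\hat x)\|_{(r)}\ge3\varepsilon$ with probability at least $1/2$.*

In the range of Theorem 4, suppose that $m\ge rH\log(eH)$ or that $\sigma^2/\varepsilon^2\ge\sqrt{\log(en/r)}$. Theorems 2–4 then show that the optimal number of evaluations is
$$\boxed{\ \Theta\Big(\ell r(m+n)\Big(\frac{L\Delta}{\varepsilon^2}+\frac{L\Delta\sigma^2}{\varepsilon^4}\Big)\Big).\ }$$

Corollary 1 is also optimal for bounded $\rho$ and $\sigma=0$, provided $H\ge C$ and $D\ge CH\log(2+H)$. Under these conditions, Xia & Yuan (2026) prove that finding an $\varepsilon$-stationary point of an $L$-smooth function on $\mathbb R^D$ with gap $\Delta$ takes $\Omega(DH)$ exact values, even with randomization. Placing their function on the first $r$ columns of the layers gives an instance with $\rho=1$.

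| Result | Norm | Spectral assumption | Noise | Queries |
|---|---|---|---|---|
| Ghadimi & Lan (2013) | full | none | yes | $O(dHB)$ |
| Allen et al. (2026), $\ell=1$ | full | energy fraction $O(r/n)$ beyond rank $r$ | no | $O(DH)$ |
| Corollary 1 | full | any fixed fraction below $1$ beyond rank $r$ | yes | $O(DHB)$ |
| Theorem 2, $m\ge rH\log(eH)$ | top-$r$ | none | yes | $O(DHB)$ |
| Theorem 3 | top-$r$ | none | yes | $O(DH(B+\sqrt{\log(en/r)}))$ |
| Theorem 4, in its range | top-$r$ | none | yes | $\Omega(DHB)$ |

## 5 Related Work

**Structured Zeroth-order Optimization.** Cai et al. (2022) use compressed sensing for sparse gradients. Allen et al. (2026) develop the matrix analogue, which is the closest earlier upper bound, and they raise adaptive sampling as a further direction. Chen et al. (2024) and Yu et al. (2024) perturb in random low-rank subspaces. Tong & Chen (2026) learn the subspace from finite differences and prove convergence to a neighborhood of stationarity. Xie et al. (2026) track a subspace from activations and analyze the tracking under an eigengap.

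**Noisy Subspace Computation.** Our refresh builds on the noisy power method (Hardt & Price, 2014), which Huang et al. (2021) run from scalar bandit feedback. It also uses gap-free Krylov spaces (Musco & Musco, 2015), successive deflation (Allen-Zhu & Li, 2016), and sketches governed by stable rank (Cohen et al., 2016). The new ingredient is the argument in Lemmas 2 and 3, which charges the mini-batch variance once over all rounds and chains.

**Lower Bounds.** The proof of Theorem 4 adapts the zero-chain and soft projection of Carmon et al. (2020), together with the Bernoulli masking of Arjevani et al. (2023). Xia & Yuan (2026) prove products of dimension and accuracy for the Euclidean criterion. The top-$r$ criterion lets us place each stage in its own columns, which gives a short proof for our oracle.

## 6 Conclusion

We showed that lazy rank-$r$ ZO updates can be made query-optimal in high dimension, with no assumption on the gradient spectrum. Two points remain open. We do not know whether the square-root logarithm in Theorem 3 is necessary when $H$ is large compared with $n/r$. We also do not claim that the dependence on unbounded $\rho$ in Corollary 1 is sharp. The results are theoretical, and we have not optimized the constants.

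## A Appendix

### A.1 Statistics of the Refresh

#### A.1.1 Gaussian preliminaries

We use four standard facts.

**(G1)** Let $P$ be an orthogonal projector of rank $q'$, and let $z\sim\mathcal N(0,P)$. Then
$$\mathbb E\langle a,z\rangle z=Pa,\qquad \mathbb E\langle a,z\rangle^2zz^\top=\|Pa\|^2P+2Paa^\top P,\qquad \mathbb E\|z\|^4=q'(q'+2).$$

**(G2)** If $\Gamma$ is a standard Gaussian matrix with $t$ columns, then
$$(\mathbb E\|M\Gamma\|_{\rm op}^4)^{1/4}\le C(\|M\|+\sqrt t\,\|M\|_{\rm op}).$$
This follows from Chevet's inequality and Gaussian concentration (Vershynin, 2018).

**(G3)** Let $\psi\ge0$ be a nonzero polynomial of degree at most four in Gaussian variables. Then $\Pr(\psi\le u\,\mathbb E\psi)\le Cu^{1/4}$ for all $u>0$ (Carbery & Wright, 2001). Integrating gives $\mathbb E\log_+(\mathbb E\psi/\psi)\le C$.

**(G4)** A $1$-Lipschitz function of a uniform unit vector in $\mathbb R^D$ exceeds its mean by $t$ with probability at most $2e^{-cDt^2}$ (Vershynin, 2018).

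Lemmas 1–3 concern linear probes with noise level $s^2$.

#### A.1.2 Frames from averaged probes

**Lemma 1 (Frame).** *For a suitable $C_0$, the output $U=\mathrm{Frame}(A)$ satisfies*
$$\|A\|_{(r)}^2\le4\,\mathbb E\|U^\top A\|^2+s^2/b.$$

*Proof.* **Step 1 (Operator-norm error).** Let $A_j=A+\Xi_j$ and $E_j=A_j/\|A_j\|$, taking any unit matrix if $A_j=0$. Put $\zeta_j=\langle Z_j,E_j\rangle$, and let $\zeta_j'$ be independent standard normals. Given $A_j$, the matrix
$$Z_j'=Z_j+(\zeta_j'-\zeta_j)E_j$$
is standard Gaussian and independent of $\zeta_j$. The reply to the probe is $\varphi_j=\|A_j\|\zeta_j$, so
$$\widehat A-A=\frac1{w_0}\sum_j\varphi_jZ_j'+\frac1{w_0}\sum_j\big[\zeta_j(\zeta_j-\zeta_j')A_j-A\big].$$
Given the replies, the first term is a standard Gaussian matrix times $(\sum_j\varphi_j^2)^{1/2}/w_0$. The summands of the second term are independent and centered, with mean squared norm at most $4(\|A\|^2+s^2)$. By (G2), the error $e=\|\widehat A-A\|_{\rm op}$ satisfies
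$$\mathbb Ee^2\le C(m'+n')(\|A\|^2+s^2)/w_0.$$

**Step 2 (Captured energy).** We have
$$\|U^\top A\|\ge\|\widehat A\|_{(r)}-\sqrt r\,e\ge\|A\|_{(r)}-2\sqrt r\,e,$$
so $\|A\|_{(r)}^2\le2\|U^\top A\|^2+8re^2$. Since $\|A\|^2\le\lceil n'/r\rceil\|A\|_{(r)}^2$, a large $C_0$ gives $8r\,\mathbb Ee^2\le\frac12(\|A\|_{(r)}^2+s^2/b)$. Rearranging proves the lemma. ∎

#### A.1.3 One power chain

For symmetric noise, write $\Sigma=\mathbb E\Xi^2$, so that $\operatorname{tr}\Sigma=s^2$.

**Lemma 2 (Signal or noise in the span).** *Let $P$ be the orthogonal projector onto the output of $\mathrm{Chain}(A)$, and put*
$$\mathcal U=\|AP\|_{\rm op}^2+\operatorname{tr}(\Sigma P)/b.$$
*Then*
$$r\,\mathbb E\,\mathcal U\ge c\|A\|_{(r)}^2-Cs^2/b.$$

*Proof.* Put $\lambda=\|A\|_{\rm op}$. The definitions of $h$ and $N$ give
$$\frac{h^2}N\le\frac{h^3}{pb}\le\frac C{rb},\qquad h(h+1)\le Cp.$$
If $\lambda^2\le90h^2s^2/N$, then $\|A\|_{(r)}^2\le Cs^2/b$ and the claim is trivial. Assume otherwise. We bound $\|v_h\|$ from below and from above.

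**Step 1 (Product of the batch means).** Let $\bar A_t$ be the average of the $N$ matrices $A+\Xi$ used in round $t$, and put $\delta_t=\|\bar A_t-A\|$. Since $\mathbb E(\sum_t\delta_t)^2\le h^2s^2/N$, we have $\sum_t\delta_t\le\lambda/3$ with probability at least $0.9$.

Define $M_t=\bar A_h\cdots\bar A_{t+1}$, with $M_h=I$. On this event, expanding the product gives
$$\|M_0-A^h\|\le\prod_t(\lambda+\delta_t)-\lambda^h\le(e^{1/3}-1)\lambda^h\le\tfrac12\|A^h\|.$$
The power mean inequality and $h\ge\log(p/r)$ then imply
$$\psi_{-1}:=\frac{\|M_0\|^2}p\ge\frac r{4p}\Big(\frac{\|A\|_{(r)}^2}r\Big)^h\ge\frac14\Big(\frac{\|A\|_{(r)}^2}{er}\Big)^h.$$

**Step 2 (Lower bound on the last iterate).** Condition on all the noise matrices, within the event of Step 1. Put $\psi_t=\|M_tv_t\|^2$ for $0\le t\le h$.

Given the earlier directions, $\psi_t$ is a nonnegative polynomial of degree at most four in the new Gaussian directions. Its conditional mean is at least $\psi_{t-1}$. For $t=0$ this is an equality. For $t\ge1$ it follows from Jensen's inequality, because $v_t$ has conditional mean $\bar A_tv_{t-1}$.

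By (G3), all the $\psi_t$ are positive almost surely, and
$$\mathbb E\sum_{t=0}^h\log_+(\psi_{t-1}/\psi_t)\le C(h+1).$$
Apply Markov's inequality and remove the conditioning. With probability at least $0.8$,
$$\|v_h\|^2=\psi_h\ge\big(c\|A\|_{(r)}^2/r\big)^h.\tag{4}$$

**Step 3 (The errors are almost orthogonal).** Now condition only on the rounds before round $t$. Put
$$\nu_t^2=\frac{3p}N\,v_{t-1}^\top(A^2+\Sigma)v_{t-1},\qquad v_t=Av_{t-1}+\nu_tg_t,$$
with $g_t=0$ if $\nu_t=0$, and put $g_0=v_0$. By (G1), $\mathbb E[g_tg_t^\top\mid\text{past}]\preceq I/p$. Hence $\mathbb E\|g_t\|^2\le1$, and $\mathbb E\langle g_t,g_{t'}\rangle^2\le1/p$ for $t\ne t'$.

Let $\beta_t=\max\{1,\|g_t\|\}$. By Markov's inequality, with probability at least $0.8$ we have both
$$\sum_{t\ne t'}\langle g_t,g_{t'}\rangle^2\le C,\qquad\sum_{t=0}^h\beta_t^2\le20(h+1).$$
On this event, the matrix $\Gamma$ with columns $g_t/\beta_t$ satisfies $\|\Gamma\|_{\rm op}\le C$. Indeed, its Gram matrix has diagonal entries at most $1$ and an off-diagonal part of bounded Frobenius norm. Also, $\prod_t\beta_t^2\le20^{h+1}$ by the arithmetic–geometric mean inequality.

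**Step 4 (Upper bound on the last iterate).** Work on the event of Step 3. Let $\theta=2\|AP\|_{\rm op}$, which is positive almost surely because $Av_0\neq0$. Define, for the analysis only,
$$a_0=\beta_0,\qquad a_t=\beta_t\max\{\theta a_{t-1},\nu_t\},\qquad y_t=v_t/a_t.$$
Then $y_0=g_0/\beta_0$, and
$$y_t=\frac{a_{t-1}}{a_t}Ay_{t-1}+\frac{\beta_t\nu_t}{a_t}\cdot\frac{g_t}{\beta_t}.$$
The two coefficients lie in $[0,1/\theta]$ and $[0,1]$, respectively. The matrix $W=[y_0,\dots,y_h]$ satisfies $W=PW$. Therefore
$$\|W\|_{\rm op}\le\theta^{-1}\|APW\|_{\rm op}+\|\Gamma\|_{\rm op}\le\tfrac12\|W\|_{\rm op}+C.$$
It follows that $WW^\top\preceq CP$. Using $\operatorname{rank}P\le h+1$ and $p/N\le\min\{1,h/b\}$, we obtain
$$\sum_{t=1}^h\frac{\nu_t^2}{a_{t-1}^2}\le\frac{Cp}N\operatorname{tr}\big((A^2+\Sigma)P\big)\le Ch\,\mathcal U.$$
The arithmetic–geometric mean inequality now gives
$$\|v_h\|^2\le Ca_h^2\le C\,20^{h+1}\prod_{t=1}^h\Big(\theta^2+\frac{\nu_t^2}{a_{t-1}^2}\Big)\le(C\,\mathcal U)^h.\tag{5}$$

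Both (4) and (5) hold with probability at least $0.6$, and together they imply $\mathcal U\ge c\|A\|_{(r)}^2/r$. Since $\mathcal U\ge0$, the lemma follows. ∎

#### A.1.4 Deflation

**Lemma 3 (Rank-$r$ capture).** *The procedure $\mathrm{Krylov}(A)$ uses $O(rp(h+b))$ probes, and its output satisfies*
$$\|A\|_{(r)}^2\le C\big(\mathbb E\|AY\|^2+s^2/b\big).$$

*Proof.* **Step 1 (One deflated chain).** Put $\Pi=\Pi_{r+1}$ and $P=I-\Pi=\sum_iP_i$. Let $\widetilde P_i$ be the orthogonal projector onto the span returned by chain $i$. We have
$$\|\Pi_iA\Pi_i\widetilde P_i\|_{\rm op}\le\|AP_i\|_{\rm op},\qquad\Pi_i\widetilde P_i\Pi_i\preceq P_i,\qquad\mathbb E_\Xi(\Pi_i\Xi\Pi_i)^2\preceq\Pi_i\Sigma\Pi_i.$$
Also $\|\Pi_iA\Pi_i\|_{(r)}\ge\|\Pi A\Pi\|_{(r)}$. Applying Lemma 2 conditionally on the earlier chains gives
$$r\,\mathbb E\big[\|AP_i\|_{\rm op}^2+\operatorname{tr}(\Sigma P_i)/b\big]\ge c\,\mathbb E\|\Pi A\Pi\|_{(r)}^2-Cs^2/b.$$

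**Step 2 (Summing the chains).** The ranges of the $P_i$ are mutually orthogonal. Hence $\sum_i\operatorname{tr}(\Sigma P_i)\le s^2$. Choosing a maximizing unit vector in each nonzero range also shows that $\sum_i\|AP_i\|_{\rm op}^2\le\|AP\|_{(r)}^2$. Averaging Step 1 over $i$ gives
$$\mathbb E\|\Pi A\Pi\|_{(r)}^2\le C\big(\mathbb E\|AP\|_{(r)}^2+s^2/b\big).$$
The identity $A=AP+PA\Pi+\Pi A\Pi$ and the symmetry of $A$ give
$$\|A\|_{(r)}\le2\|AP\|_{(r)}+\|\Pi A\Pi\|_{(r)}.$$
Thus $\|A\|_{(r)}^2\le C(\mathbb E\|AQ\|_{(r)}^2+s^2/b)$.

**Step 3 (Selecting $r$ directions).** Apply Lemma 1 to $AQ$ and use $\|Y^\top AQ\|\le\|AY\|$. This proves the inequality. The chains use $rhN$ probes, and $Q$ has at most $\min\{p,r(h+1)\}$ columns, which gives the probe count. ∎

#### A.1.5 Lifting from the sketch

**Lemma 4 (Gaussian sketch).** *Let $M$ be fixed, and let $R$ have $\kappa r$ columns and i.i.d. $\mathcal N(0,1/(\kappa r))$ entries. Then*
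$$\mathbb E\|MR\|^2=\|M\|^2,\qquad\|M\|_{(r)}^2\le\mathbb E\|MR\|_{(r)}^2\le C\big(\|M\|_{(r)}^2+\|M\|^2/\kappa\big).$$
*For every $\delta\in(0,1]$ and every random contraction $U$ with $r$ columns, possibly depending on $R$,*
$$\mathbb E\|U^\top MR\|^2\le\delta\|M\|_{(r)}^2+\frac C\delta\Big(\mathbb E\|U^\top M\|^2+\frac{\|M\|^2}\kappa\Big).\tag{6}$$

*Proof.* The equality follows from $\mathbb ERR^\top=I$. The lower bound follows by applying it to $U_*^\top M$, where $U_*$ attains $\|M\|_{(r)}$.

For (6), assume $M\ne0$. Put $t=\|M\|^2/(\kappa r)$ and $\widetilde M=(MM^\top+tI)^{-1/2}M$. Then $\|\widetilde M\|_{\rm op}\le1$ and $\|\widetilde M\|^2\le\kappa r$. By (G2), the variable $\chi=\|\widetilde MR\|_{\rm op}^2$ satisfies $\mathbb E\chi^2\le C'$ for an absolute constant $C'$. Moreover,
$$\|U^\top MR\|^2\le\chi X,\qquad X:=\|U^\top M\|^2+\frac{\|M\|^2}\kappa\le\|M\|_{(r)}^2+\frac{\|M\|^2}\kappa.$$
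Using $\chi\le\delta\chi^2/C'+C'/(4\delta)$ and taking expectations proves (6). The remaining upper bound is (6) with $\delta=1$ and with $U$ attaining $\|MR\|_{(r)}$. ∎

#### A.1.6 Proof of Theorem 1

The probe count follows from Lemma 3 with $p=2\kappa r$, together with the $O(rmb)$ probes used by the last two Frame calls in each layer.

**Step 1 (One layer, linear probes).** Let $G$ have noise level $s^2$, and put
$$\gamma=\|G\|_{(r)}^2,\qquad\mathcal E=\|G\|^2/\kappa+s^2/b.$$
Given $S$ and $R$, the matrix $A$ has symmetric noise. Its noise level has mean $2s^2$ over $S,R$. Two applications of Lemma 4 give $\mathbb E\|A\|_{(r)}^2\ge\mathbb E\|G'\|_{(r)}^2\ge\gamma$. By Lemma 3,
$$\gamma\le C\big(\mathbb E\|G'Y_2\|^2+\mathbb E\|G'^\top Y_1\|^2+\mathcal E\big).\tag{7}$$

Consider the heads branch, and fix $\delta\in(0,1]$. The matrix $Y_2$ is a contraction. Apply (6) conditionally on $R$, with $M=(GR)^\top$ and sketch $S$, and then average using Lemma 4. This gives
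$$\mathbb E\|G'Y_2\|^2\le C\delta\gamma+\frac C\delta\big(\mathbb E\|GRY_2\|^2+\mathcal E\big).$$
The matrix $GRY_2$ has $r$ columns, and its mean noise level is at most $s^2$. Lemma 1, followed by (6) with parameter $\delta^2$, gives
$$\mathbb E\|GRY_2\|^2\le4\,\mathbb E\|U^\top GR\|^2+\mathcal E\le4\delta^2\gamma+\frac C{\delta^2}\big(\mathbb E\|U^\top G\|^2+\mathcal E\big).$$
Lemma 1 applied to $G^\top U$ gives $\mathbb E\|U^\top G\|^2\le4\,\mathbb E\|U^\top GV\|^2+\mathcal E$. Combining these bounds,
$$\mathbb E\|G'Y_2\|^2\le C\delta\gamma+C\delta^{-3}\big(\mathbb E[\|U^\top GV\|^2\mid\text{heads}]+\mathcal E\big).$$
The transposed argument bounds $\mathbb E\|G'^\top Y_1\|^2$ in terms of the tails branch. Insert both bounds into (7), and take $\delta$ to be a small absolute constant. We obtain
$$\gamma\le C\big(\mathbb E\|U^\top GV\|^2+\mathcal E\big).\tag{8}$$

**Step 2 (All layers).** Suppose the difference quotient in (2) is replaced by $\langle\nabla F(x;\xi),E\rangle$. The probe then has the law of a linear probe with noise $\nabla F-\nabla f+\tau\Gamma$, where $\Gamma$ is standard Gaussian. The noise levels of the layers sum to at most $\sigma^2+\tau^2d=\sigma^2+\varepsilon^2$. Since $\|P\nabla f\|^2=\sum_i\|U_i^\top G_iV_i\|^2$, summing (8) over the layers proves the theorem for these probes.

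**Step 3 (Finite differences).** The error in the difference quotient is
$$\mathrm{err}=\frac1{2\mu}\int_{-\mu}^\mu\langle\nabla F(x+tE;\xi)-\nabla F(x;\xi),E\rangle\,dt.$$
Minkowski's inequality gives
$$\mathbb E_\xi\,\mathrm{err}^2\le(\bar L\mu/2)^2.\tag{9}$$
Given the history and $\xi$, the actual and idealized replies are Gaussians at total variation distance at most $|\mathrm{err}|/\tau$. Coupling them one probe at a time, the two runs differ with probability at most $w\bar L\mu/\tau\le c$.

In either run, $0\le\|P\nabla f\|^2\le\|\nabla f\|_{(r)}^2$. The two expectations therefore differ by at most $c\|\nabla f\|_{(r)}^2$. For small $c$, this term is absorbed by the left side of the claimed inequality. ∎

### A.2 Convergence Analysis

#### A.2.1 Global notation

Put $\varepsilon_0^2=\varepsilon^2/C_1$. The parameters of Algorithm 1 satisfy
$$\frac{\sigma^2+\varepsilon^2}b\le\varepsilon_0^2,\qquad K=\Big\lceil\frac{L\Delta}{\varepsilon_0^2}\Big\rceil,\qquad\mu\le\frac{\varepsilon_0}{\bar Ld}.$$
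The constant in $\mu$ is chosen after $C_1$, so that the last inequality and the hypothesis of Theorem 1 both hold.

#### A.2.2 Descent in a fixed subspace

**Lemma 5 (One window).** *Let $P$ be an orthogonal projector of rank $q'\ge1$. Run $k$ steps of (3) from $x_0$, with $L\eta(q'+2)\le1/4$ and $\alpha:=L\eta k\le1$. Put*
$$\omega=L\eta(q'+2)(\sigma^2+\varepsilon^2)+\varepsilon_0^2.$$
*Then*
$$\alpha\|P\nabla f(x_0)\|^2+\max_{t\le k}L^2\,\mathbb E\|x_t-x_0\|^2\le56L\big(f(x_0)-\mathbb Ef(x_k)\big)+65\alpha\omega.$$

*Proof.* **Step 1 (Descent).** Put $v_t=P\nabla f(x_t)$. Write $\varphi_{x_t}(z_t)z_t=g_t+e_t$, where $g_t$ is the idealized estimator and $e_t$ comes from the finite-difference error. Both lie in the range of $P$. By (G1) and (9), conditionally on the past,
$$\mathbb Eg_t=v_t,\qquad\mathbb E\|g_t\|^2\le(q'+2)(\|v_t\|^2+\sigma^2+\varepsilon^2),\qquad\mathbb E\|e_t\|^2\le\varepsilon_0^2.$$
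Smoothness and $|\langle v_t,e_t\rangle|\le\frac12(\|v_t\|^2+\|e_t\|^2)$ give
$$\mathbb Ef(x_{t+1})\le\mathbb Ef(x_t)-\frac\eta4\mathbb E\|v_t\|^2+\eta\omega.$$
Consequently,
$$\mathcal S:=L\eta\sum_{t<k}\mathbb E\|v_t\|^2\le4L\big(f(x_0)-\mathbb Ef(x_k)\big)+4\alpha\omega.\tag{10}$$

**Step 2 (Drift).** Split each increment into $v_t$, the martingale difference $g_t-v_t$, and $e_t$. For $t\le k$, this gives
$$L^2\mathbb E\|x_t-x_0\|^2\le3\big[\alpha\mathcal S+\mathcal S/4+\alpha L\eta(q'+2)(\sigma^2+\varepsilon^2)+\alpha^2\varepsilon_0^2\big]\le4\mathcal S+3\alpha\omega.$$

**Step 3 (Returning to the start).** We have $\|v_0\|^2\le2\|v_t\|^2+2L^2\|x_t-x_0\|^2$. Multiply by $L\eta$, take expectations and sum over $t<k$. The result is $\alpha\|v_0\|^2\le10\mathcal S+6\alpha\omega$. Add the bound of Step 2 and apply (10). ∎

#### A.2.3 Global non-convex convergence

Let $x^j$ be the starting point of window $j$, for $0\le j<K$, and let $x^K$ be the final point. Put
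$$\gamma_j=\mathbb E\|\nabla f(x^j)\|_{(r)}^2,\qquad R_j=56L\big(\mathbb Ef(x^j)-\mathbb Ef(x^{j+1})\big)+130\varepsilon_0^2.$$
Telescoping gives
$$\frac1K\sum_{j<K}R_j\le186\varepsilon_0^2.\tag{11}$$

*Proof of Theorem 2.* **Step 1 (Window bound).** In Algorithm 1 we have $\alpha=1$ and $\omega\le2\varepsilon_0^2$. By Lemma 5, $R_j$ bounds both $\mathbb E\|P\nabla f(x^j)\|^2$ and $L^2\mathbb E\|x_t-x^j\|^2$ for every iterate in window $j$. In particular, $R_j\ge0$. Theorem 1 gives
$$\gamma_j\le C_2\big(R_j+\mathbb E\|\nabla f(x^j)\|^2/\kappa+\varepsilon_0^2\big).$$

**Step 2 (Sketch error).** Take $C_1\ge2C_2$. If $\rho\le H$, then (1) and $\kappa\ge C_1\rho$ show that the middle term contributes at most $\gamma_j/2$.

Suppose instead that $H<\rho$. Since $R_j\ge0$, each window increases $L\,\mathbb Ef$ by at most $3\varepsilon_0^2$. For $j<K$, smoothness then gives
$$\mathbb E\|\nabla f(x^j)\|^2\le2L\big(\mathbb Ef(x^j)-\inf f\big)\le2\big(L\Delta+3(K-1)\varepsilon_0^2\big)\le8L\Delta.$$
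Here $\kappa\ge C_1H$, so $\mathbb E\|\nabla f(x^j)\|^2/\kappa\le8\varepsilon_0^2$. In both cases,
$$\gamma_j\le2C_2(R_j+9\varepsilon_0^2).$$

**Step 3 (Averaging).** Every iterate in window $j$ satisfies $\mathbb E\|\nabla f(x_t)\|_{(r)}^2\le2\gamma_j+2R_j$. By (11), the average over all iterates is at most $C\varepsilon_0^2$, with $C$ independent of $C_1$. Choose $C_1\ge C$.

The number of probes is at most $K(w+k)$. Since $\kappa=O(n/r)$, we have $q\kappa b=O(Db)$, and the stated count follows. ∎

*Proof of Theorem 3.* Put $\Lambda=\log(en/r)$, so that $\Lambda\le n/r$. If $m\ge n\Lambda$, use Theorem 2 with $\rho=n/r$ and return a uniformly random iterate. The cost is $O(DHB)$.

**Step 1 (Mixing two kinds of window).** Suppose $m<n\Lambda$. Put
$$\kappa=\Big\lceil\frac1r\sqrt{\frac{mn}\Lambda}\Big\rceil,\qquad b'=\lceil b/\kappa\rceil.$$
The number inside the first ceiling lies in $[1,n/r]$. Modify Algorithm 1 by tossing a fair coin before each window. On heads, run the usual window. On tails, run (3) with $P=I$, using
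$$\eta'=\frac1{4L(d+2)b'},\qquad k'=\Big\lceil\frac{4(d+2)b'}\kappa\Big\rceil.$$
Return a uniformly random window start.

**Step 2 (Convergence).** In a tails window, $1/\kappa\le\alpha\le\min\{1,2/\kappa\}$ and $\alpha\omega\le2\varepsilon_0^2$. Average Lemma 5 over the coin. With $P$ denoting the projector of the heads branch,
$$\mathbb E\|P\nabla f(x^j)\|^2+\mathbb E\|\nabla f(x^j)\|^2/\kappa\le2R_j.$$
Theorem 1 now gives $\gamma_j\le C_2(2R_j+\varepsilon_0^2)$. By (11), the average of the $\gamma_j$ is at most $\varepsilon^2$ for a large absolute $C_1$.

**Step 3 (Cost).** Each window uses
$$O\big(Db+q\kappa\Lambda+d/\kappa+db/\kappa^2\big)$$
probes. The two middle terms are $O(\ell r\sqrt{mn\Lambda})$. The last is at most $\ell r^2\Lambda b\le Db$. Multiplying by $K$ completes the proof. ∎

### A.3 Lower Bound

*Proof of Theorem 4.* **Step 1 (The objective).** Take $x_0=0$, and let $J\le n/r$ be an integer chosen in Step 4. For $1\le j\le J$, let $x_j\in\mathbb R^D$ collect columns $(j-1)r+1,\dots,jr$ of all the layers. Let $u_1,\dots,u_J$ be independent uniform unit vectors in $\mathbb R^D$.

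Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Put $y_0=1$ and
$$y_j=\frac{\langle u_j,x_j\rangle}{\sqrt{1+\|x_j\|^2}},\qquad\phi_j=\Psi(y_{j-1})(1+y_j),\qquad g(x)=\sum_{j=1}^J\Big(\tfrac12\|x_j\|^2-\phi_j\Big).$$
Each $y_j$ with $j\ge1$ lies in $(-1,1)$, depends on its own block, and has gradient norm at most $1$ and a bounded Hessian. As a function of $y$, the sum $\sum_j\phi_j$ has bounded partial derivatives and a bounded tridiagonal Hessian. Hence $g$ is $L_0$-smooth for an absolute constant $L_0$. Also, $g(0)-\inf g\le2J$.

**Step 2 (An unfinished chain has a large gradient).** Suppose $y_J\le1/2$, and let $j\ge1$ be the first index with $y_j\le1/2$. Then
$$\nabla_{x_j}g=x_j-a\nabla y_j,\qquad a=1+\Psi'(y_j)(1+y_{j+1})\in[1,a_{\max}],$$
where $a_{\max}$ is absolute and $a=1$ if $j=J$. Explicitly,
$$\nabla y_j=\frac{u_j}{(1+\|x_j\|^2)^{1/2}}-\frac{\langle u_j,x_j\rangle x_j}{(1+\|x_j\|^2)^{3/2}}.$$
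If $x_j-a\nabla y_j$ vanished, we would have $x_j=tu_j$ with $t=a(1+t^2)^{-3/2}>0$. The condition $y_j\le1/2$ gives $t\le1/\sqrt3$. But then $a(1+t^2)^{-3/2}\ge(3/4)^{3/2}>1/\sqrt3$, a contradiction.

The norm of $x_j-a\nabla y_j$ is at least $\|x_j\|-a_{\max}$. It depends continuously on $a$, $\|x_j\|$ and $\langle u_j,x_j\rangle$, and on nothing else. By compactness, it is at least an absolute constant $c_0>0$. The block $x_j$ occupies $r$ columns of each layer, so
$$y_J\le1/2\quad\Longrightarrow\quad\|\nabla g(x)\|_{(r)}\ge c_0.\tag{12}$$

**Step 3 (The samples).** Define
$$\Theta_j=1-\Psi\Big(32\sum_{i\ge j}(y_i-1/8)_+^2\Big),\qquad\Phi=\sum_{j=1}^J\Theta_j\phi_j.$$
For $\xi\sim\operatorname{Bernoulli}(\pi)$, let
$$g_\xi=g+(1-\xi/\pi)\Phi.$$

The term $\Theta_j\phi_j$ and its gradient vanish unless $y_{j-1}>1/4$ and $y_i<1/4$ for all $i\ge j$. These regions are disjoint for different $j$. Wherever $\nabla\Theta_j\ne0$, the argument of $\Psi$ in $\Theta_j$ is at most $1/2$, so that argument has gradient norm at most $8$. Thus $\|\nabla\Phi\|\le C$.

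The samples are therefore unbiased, with gradient variance at most $C(1/\pi-1)$. Their gradients are Lipschitz with a finite constant that does not depend on the $u_j$.

**Step 4 (Scaling).** Put $\lambda=3\varepsilon L_0/(c_0L)$ and
$$F(x;\xi)=\frac{L\lambda^2}{L_0}\,g_\xi(x/\lambda),\qquad J=\lfloor c_1H\rfloor,\qquad\frac1\pi=1+\frac{c_2\sigma^2}{\varepsilon^2}.$$
For small absolute constants $c_1,c_2\le1$, all the assumptions of Section 2 hold, and $1\le J\le n/r$. The lower bound in (12) becomes $3\varepsilon$. It remains to show, in unscaled coordinates, that the output has $y_J\le1/8$ with probability at least $1/2$.

**Step 5 (A simulated oracle).** Put $s_0=\lfloor D/1000\rfloor$. At any time, define the *stage* to be
$$j=1+\Big\lfloor\frac{\text{number of completed calls with }\xi=1}{s_0}\Big\rfloor.$$
At a point with $y_i\le1/8$ for all $i\ge j$, we have $\phi_i=0$ for $i>j$ and $\Theta_j=1$. Moreover, the functions $\Theta_i$ with $i<j$ do not involve $y_j,\dots,y_J$. At such a point,
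$$g_\xi(x)=\tfrac12\sum_{i\le J}\|x_i\|^2-\sum_{i<j}\big[1-(1-\xi/\pi)\Theta_i\big]\phi_i-\frac\xi\pi\,\Psi(y_{j-1})(1+y_j),\tag{13}$$
where the sum defining each $\Theta_i$ stops at index $j-1$.

Simulate the algorithm by answering every query in stage $j$ with the right side of (13), and stop if stage $J+1$ is reached. An answer in stage $j$ depends on $u_1,\dots,u_{j-1}$. If $\xi=1$, it also depends on one linear functional of $u_j$. It depends on no other hidden vector.

**Step 6 (The simulation is exact).** Condition on the algorithm's random seed and on all the $\xi$'s. Fix $i$, and condition also on $u_1,\dots,u_{i-1}$. Consider a query or output $x$ chosen in a stage at most $i$. It is determined by at most $2s_0$ adaptively chosen linear functionals of $u_i$.

Orthonormalize their directions, followed by $x_i$, and pad the list to length $2s_0+1$. Given the coordinates of $u_i$ revealed so far, its remaining part is uniform on a sphere in the orthogonal complement. The resulting coordinates therefore have the law of the first $2s_0+1$ coordinates of a uniform unit vector.

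Their norm bounds $y_i$, and its mean is at most $\sqrt{(2s_0+1)/D}\le1/16$. By (G4),
$$\Pr(y_i>1/8)\le2e^{-cD}.$$

Suppose the algorithm makes at most $N_*=\lfloor Js_0/(4\pi)\rfloor$ calls, and note that $cDHB\le N_*\le DHB$. There are at most $J(2N_*+1)$ pairs of a point and an index. Since $D\ge C\log(HB)$, a union bound shows that, with probability at least $3/4$, every point chosen in a stage $j\le J$ has $y_i\le1/8$ for all $i\ge j$. On this event, the real and simulated runs agree by induction through stage $J$.

By Markov's inequality, with probability at least $3/4$ fewer than $Js_0$ calls have $\xi=1$. On the intersection of the two events, the output is chosen in a stage at most $J$, and it has $y_J\le1/8$. The intersection has probability at least $1/2$. Averaging over the $u_j$ gives a fixed instance with the same guarantee. ∎

### A.4 Why the Full Gradient Requires a Rank Hypothesis

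Theorem 1 of Mi et al. bounds the average of $\mathbb E\|\nabla f(x_t)\|^2$ by
$$\frac{16(q+4)L\Delta}{qT}+O(q/T)\le\frac{80L\Delta}T+O(q/T),$$
without assuming that the gradient has low rank. The following example shows that such a bound cannot hold in that generality.

Take one $n\times n$ layer, with $f(X)=\frac12\|X\|^2$, $X_0=aI$ and $\sigma=0$. Then $L=1$, $\Delta=a^2n/2$, and their condition on the number of probes is satisfied.

Every update has rank at most $r$. If $n\ge2rT$, then $X_t-X_0$ has a kernel of dimension at least $n/2$ for all $t\le T$. On that kernel $X_t$ acts as $aI$, so
$$\|\nabla f(X_t)\|^2\ge a^2n/2=\Delta.$$
This contradicts the stated bound when $T>80$ and $a$ is large. For $T$ much larger than $q$, it also rules out a bound of order $qL\Delta/T$.

The gap is in their use of the Davis–Kahan theorem, which concerns the leading singular subspace and does not control the energy beyond rank $r$. Theorem 2 bounds the top-$r$ part for every objective, and Corollary 1 recovers the full gradient with its dependence on $\rho$ made explicit.
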